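# The exact condition number of the Gauss–Newton matrix in deep linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Singh and Lucchi bounded the condition number of the Gauss–Newton (GN) matrix of a deep linear network from above, and observed experimentally that it grows quadratically with depth. We determine its value at Gaussian initialization. For whitened data, input dimension $d$, output dimension $k$, width $m$ and depth $L$, it equals $(1+o(1))K_L(d/m)$, where $K_L$ is given by an explicit scalar recursion. This holds whenever $kL=o(m)$ and $d/m$ is bounded away from one. We show that $K_L(d/m)\asymp(1+dL/m)^2$ and find its large-depth limit in closed form. The leading constant of the quadratic law is $2.2767\ldots$, where the earlier bound gives $4.558\ldots$. For arbitrary weights we give a two-sided bound that is never worse than the earlier one and is asymptotically exact at initialization. Finally, we show that the quadratic law fails at larger depths.

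## 1 Introduction

The speed of gradient descent depends on how unevenly the loss is curved. For the squared loss, the usual measure of this is the condition number of the GN matrix. It is therefore natural to ask how this number depends on the architecture.

Zhao, Singh and Lucchi [1] studied the question for deep linear networks. Their main result bounds the condition number by a convex combination of condition numbers of partial products of the weights. They give no matching lower bound. For more than one hidden layer, the tightness of the bound, the quadratic growth with depth, and the benefit of scaling width with depth rest on experiments.

Their bound adds up the extreme eigenvalues contributed by each layer. Different layers have different extreme directions, so the true value can only be found by treating the layers together. We do this uniformly in the depth.

**Contributions.** Our main result, Theorem 2, gives the condition number at initialization up to a relative error that is a power of $kL/m$. It covers the regime $dL\gg m$, in which the condition number diverges. Corollary 4 gives a closed form and the quadratic law with its exact constant. Two elementary results complete the picture. Lemma 1 sharpens the bound of [1] for arbitrary weights, and Proposition 5 shows that our restriction on the depth is necessary up to a logarithm when $4\le k\le d$.

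## 2 Setup and background

**Setting.** The network is $x\mapsto W^L\cdots W^1x$, from $\mathbb R^d$ to $\mathbb R^k$, with $L\ge2$ and hidden width $m>\max(d,k)$. The empirical second-moment matrix of the inputs is $\Sigma\succ0$. We write
$$n=L-1,\qquad \gamma=d/m,\qquad t=dL/m,\qquad \delta=L/m .$$
We fix $\gamma_0<1$ and assume $\gamma\le\gamma_0$. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\gamma_0$. Matrix norms are operator norms.

**Gauss–Newton matrix.** For $0\le\ell\le n$ let
$$\Phi_\ell=(W^\ell\cdots W^1)^\top(W^\ell\cdots W^1),\qquad A_\ell=(W^L\cdots W^{\ell+2})(W^L\cdots W^{\ell+2})^\top,$$
with $\Phi_0=I_d$ and $A_n=I_k$. The GN matrix has the same non-zero eigenvalues as [1, 2]
$$\widehat G=\sum_{\ell=0}^nA_\ell\otimes\Sigma^{1/2}\Phi_\ell\Sigma^{1/2}.\tag{1}$$
Write $\kappa=\lambda_{\max}/\lambda_{\min}$. When all $A_\ell$ and $\Phi_\ell$ are positive definite, the convex-combination bound of [1, Lemma 2] reads
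$$\kappa(\widehat G)\le\mathcal B_{\rm ZSL}:=\kappa(\Sigma)\,\frac{\sum_\ell\lambda_{\max}(A_\ell)\lambda_{\max}(\Phi_\ell)}{\sum_\ell\lambda_{\min}(A_\ell)\lambda_{\min}(\Phi_\ell)}.\tag{2}$$

**Initialization.** As in [1], we use Kaiming normal initialization. The entries are independent centred Gaussians, of variance $1/d$ in $W^1$ and $1/m$ in the other layers. A gain common to all layers does not affect $\kappa$.

## 3 Related work

**Conditioning of deep linear networks.** Besides [1], the closest work is by Du and Hu [3]. They also estimate (1) term by term, and their estimates give $\kappa(\widehat G)=O(\kappa(\Sigma))$ at initialization when $m\gtrsim L(d+k+\log L)$. This is the regime of small $t$. Hanin and Nica [4] showed that the ratio $L/m$ governs the fluctuations of the tangent kernel.

**Limiting spectra.** Fan and Wang [5] found the limiting spectral distribution of the tangent kernel at fixed depth. The analogue of $t$ appears in the Bayesian analysis of Hanin and Zlokapa [6]. It also appears in the work of Li, de Dios Pont, Nica and Roy [7], who obtain the spectral distribution of a single $\Phi_\ell$ in an iterated limit. The sum of the $\Phi_\ell$ obeys a matrix Kesten recursion, studied by Gautié, Bouchaud and Le Doussal [8] and, for infinite sums, by Kołodziejek and Szpojankowski [9]. Our recursion (3) is a form of the corresponding free-probability recursion. A limiting distribution does not by itself determine the extreme eigenvalues.

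**Spectral edges.** For a fixed polynomial in Gaussian matrices, and hence for fixed $L$, the absence of outliers follows from strong convergence [10, 11]. Variational formulas for edges go back to Lehner [12]; see [13] for extensions and [14, 15] for non-asymptotic bounds. The point of our result is its uniformity over all $L=o(m)$. The proof combines Gaussian integration by parts, as in [10], with a real spectral parameter that moves with the matrix, in the spirit of the barrier method [16]. The variational problem in Appendix A was suggested by Gordon's comparison inequality [17], although that inequality is not used.

## 4 Theoretical characterisation

### 4.1 Arbitrary weights

Keeping the input factors of (1) together already improves (2).

**Lemma 1.** *Assume that all $A_\ell$ and $\Phi_\ell$ are positive definite. Let $\overline M=\sum_\ell\lambda_{\max}(A_\ell)\Sigma^{1/2}\Phi_\ell\Sigma^{1/2}$, and define $\underline M$ in the same way with $\lambda_{\min}(A_\ell)$. Put $\mathcal B=\lambda_{\max}(\overline M)/\lambda_{\min}(\underline M)$ and $\varkappa=\max_\ell\kappa(A_\ell)$. Then*
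$$\mathcal B/\varkappa^2\le\kappa(\widehat G)\le\mathcal B\le\mathcal B_{\rm ZSL}.$$

*Proof.* The first two inequalities follow from $I\otimes\underline M\preceq\widehat G\preceq I\otimes\overline M\preceq\varkappa\,I\otimes\underline M$. The third is Weyl's inequality for $\overline M$ and $\underline M$. ∎

The gain can be arbitrarily large. Take $\Sigma=I$, $k=1$, $d=2$ and $m=L=3$. For $h\ge1$, let $W^1$ have rows $(h,0),(0,1),(0,0)$, let $W^2=\operatorname{diag}(1/h,h,1)$, and let $W^3=(0,0,1)$. Then $\kappa(\widehat G)=\mathcal B=1$, while $\mathcal B_{\rm ZSL}=(1+2h^2)/3$.

### 4.2 The exact value at initialization

For real $s\ne0$, define backwards in $\ell$
$$\bar a_n=s,\qquad\bar\tau_\ell=\sum_{j=\ell}^n\bar a_j,\qquad\bar a_{\ell-1}=\frac{\bar a_\ell}{1+\bar\tau_\ell},\qquad Z(s)=\frac{\gamma+\bar\tau_0}{\bar a_0}.\tag{3}$$
Call $s$ *admissible* if $1+\bar\tau_\ell>0$ for $1\le\ell\le n$. Every $s>0$ is admissible. Set
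$$\Lambda_+=\min_{s>0}Z(s),\qquad\Lambda_-=\max_{s<0\text{ admissible}}Z(s),\qquad K_L(\gamma)=\frac{\Lambda_+-1+\gamma}{\Lambda_--1+\gamma}.$$

**Warm-up: one hidden layer.** For $L=2$ we have $Z(s)=2+\gamma+s+\gamma/s$. Hence $\Lambda_\pm=1+(1\pm\sqrt\gamma)^2$ and
$$K_2(\gamma)=\frac{\gamma+(1+\sqrt\gamma)^2}{\gamma+(1-\sqrt\gamma)^2}.$$
This agrees with the asymptotic upper bound for one hidden layer in the appendix of [1].

**The general case.** The following is our main result.

**Theorem 2.** *Let $\omega=kL/m\le c$. With probability at least $1-C\omega^{1/36}$, both of the following hold.*

*(i) For $\Sigma=I$,*
$$\left|\frac{\kappa(\widehat G)}{K_L(\gamma)}-1\right|\le C\omega^{1/36}.$$

*(ii) For every $\Sigma\succ0$,*
$$\kappa(\widehat G)\le(1+C\omega^{1/36})\,\kappa(\Sigma)K_L(\gamma)\qquad\text{and}\qquad\mathcal B\le(1+C\omega^{1/4})\,\kappa(\widehat G).$$

*Moreover, $K_L(\gamma)\asymp(1+t)^2$ for all $L\ge2$ and $\gamma\le\gamma_0$.*

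By (i), the factor $K_L(\gamma)$ in (ii) is the best possible.

When $\omega$ is small, each $A_\ell$ is close to the identity, so the difficulty lies on the input side. Put $W_1=\sqrt\gamma\,W^1$ and $W_\ell=W^\ell$ for $\ell\ge2$, so that all entries have variance $1/m$. Let
$$B_0=I_d,\qquad B_\ell=(W_\ell\cdots W_1)^\top(W_\ell\cdots W_1),\qquad S=\sum_{\ell=0}^nB_\ell .$$
Then $\gamma\sum_\ell\Phi_\ell=S-(1-\gamma)I$.

**Theorem 3.** *If $\delta=L/m\le c$, then*
$$\mathbb E\left|\frac{\lambda_{\max}(S)}{\Lambda_+}-1\right|\le C\delta^{1/8},\qquad\mathbb E\left|\frac{\lambda_{\min}(S)}{\Lambda_-}-1\right|\le C\delta^{1/18}.$$

*Proof sketch.* We evaluate the resolvent $R=(z-S)^{-1}$ at a random point $z$ just outside the spectrum. Integration by parts shows that the traces $\operatorname{tr}(B_\ell R)/m$ nearly satisfy (3). Testing them against a problem dual to the definition of $\Lambda_\pm$ shows that the spectrum reaches $\Lambda_\pm$. The traces $\operatorname{tr}(B_\ell R^2)/m$ nearly satisfy the constraints of that dual problem. Testing them against the optimal solution of (3) shows that the spectrum goes no further. The full proof is in Appendices A–C.

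### 4.3 Large depth

Define
$$\phi_+(t)=\min_{x>0}\frac{x\sinh2x+t\cosh^2x}{2x^2},\qquad\phi_-(t)=\max_{0<x<\pi/2}\frac{x\sin2x-t\cos^2x}{2x^2}.$$

**Corollary 4.** *Let $\Sigma=I$, $L\to\infty$ and $kL/m\to0$. The following limits hold in probability. If $d/m\to0$, then, whatever the behaviour of $t$,*
$$\kappa(\widehat G)=(1+o(1))\,\frac{\phi_+(t)}{\phi_-(t)} .$$
*If in addition $t\to\infty$, then*
$$\kappa(\widehat G)=(c_*+o(1))\Big(\frac{dL}m\Big)^2,\qquad c_*=\min_{x>0}\frac{\cosh^2x}{x^2}=2.2767\ldots$$
*If instead $d/m=\gamma$ is fixed, then $\kappa(\widehat G)/L^2$ converges to a positive constant depending on $\gamma$.*

**Remark (The loss in the earlier bound).** Take $\Sigma=I$ and $k$ fixed. Let $m\to\infty$, then $L\to\infty$, then $\gamma\to0$. In this limit $\kappa(\widehat G)/t^2\to c_*$, whereas $\mathcal B_{\rm ZSL}/t^2\to4.558\ldots$ (Appendix C.4). So in this regime (2) has the right order but is too large by a factor of about two.

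## 5 Extension to very deep networks

The quadratic law does not persist at all depths.

**Proposition 5.** *Let $\Sigma=I$, $\nu=\min(d,k)\ge4$ and $0<p<1/3$. For every $L$, with probability at least $1-3p$,*
$$\kappa(\widehat G)\ge\frac{p^3}{L^2}\exp\Big(\frac{(\nu-3)(L-1)}m\Big).$$

At fixed width the growth is thus eventually exponential, as the gaps between Lyapunov exponents [18] suggest. If $4\le k\le d$ and $(k-3)(L-1)\ge5m\log L$, the lower bound is at least $p^3L^3$, while $K_L(\gamma)\le CL^2$. For such $k$, the hypothesis of Theorem 2 can be relaxed by at most a logarithmic factor.

## 6 Discussion and conclusion

**Summary.** For whitened data and $kL=o(m)$, the GN condition number at initialization is asymptotic to $K_L(d/m)\asymp(1+dL/m)^2$. This proves the quadratic growth observed in [1], identifies its constant, and delimits its range.

**Uses of the result.** In this range, the conditioning stays bounded exactly when $m\gtrsim dL$. The width needed for a given condition number can be computed from (3) by one-dimensional optimization.

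**Limitations and future work.** We have not optimized the error exponents, and we report no experiments. The formula $K_L$ is exact only for whitened data. Exact formulas for general $\Sigma$, for $kL\asymp m$, and for residual or non-linear networks are not obtained here. Only Lemma 1 applies during training.

## A The scalar recursion

### A.1 A dual problem

A *path* consists of numbers $r_\ell,q_\ell\ge0$ for $0\le\ell\le n$ and $u_\ell\in\mathbb R$ for $1\le\ell\le n$, such that
$$r_0=1,\qquad q_0^2=\gamma,\qquad q_{\ell-1}^2=q_\ell^2+u_\ell^2,\qquad r_\ell^2=(r_{\ell-1}+u_\ell)^2+q_\ell^2 .$$
Its *value* is $\sum_{\ell=0}^nr_\ell^2$. Expanding both sides shows that, for every real $\tau$,
$$\tau r_\ell^2+q_\ell^2=(1+\tau)(\tau r_{\ell-1}^2+q_{\ell-1}^2)-(u_\ell-\tau r_{\ell-1})^2.\tag{4}$$
Throughout, tail sums with index $n+1$ are zero.

**Lemma 6.** *The extrema $\Lambda_\pm$ are attained at points $s_\pm$ where $|\bar\tau_1|\le\sqrt\gamma$. They equal the largest and the smallest value of a path, and both are achieved by paths with $q_n=0$.*

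*Proof.* Let $s$ be admissible. Take $\tau=\bar\tau_\ell$ in (4), divide by $\bar a_\ell$ and sum over $\ell$. This gives
$$Z(s)-\sum_{\ell=0}^nr_\ell^2=\frac{q_n^2}{\bar a_n}+\sum_{\ell=1}^n\frac{(u_\ell-\bar\tau_\ell r_{\ell-1})^2}{\bar a_\ell}.\tag{5}$$
Every $\bar a_\ell$ has the sign of $s$. So $Z(s)$ is an upper bound for all path values if $s>0$, and a lower bound if $s<0$.

For $s>0$, the rational function $Z$ tends to $\infty$ at $0$, and $Z(s)\ge\bar a_1/\bar a_0\ge1+s$. Let $s_+$ be its smallest positive critical point.

For $s<0$, all $|\bar a_\ell|$ increase with $|s|$. The admissible values therefore form an interval $(s_0,0)$, and $\bar\tau_1\to-1$ as $s\downarrow s_0$. The function $Z=1+(\gamma+\bar\tau_1)/\bar a_0$ tends to $-\infty$ at $0$. Since $\gamma<1$, it tends to $1$ from above at $s_0$. It thus has a critical point; let $s_-$ be any one.

Put $\bar b_\ell=d\bar a_\ell/ds$, $\bar\sigma_\ell=\sum_{j\ge\ell}\bar b_j$ and $Q_\ell=\bar a_\ell\bar\sigma_\ell-\bar b_\ell\bar\tau_\ell$. Differentiating (3) gives
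$$\bar b_\ell=(1+\bar\tau_\ell)\bar b_{\ell-1}+\bar a_{\ell-1}\bar\sigma_\ell.\tag{6}$$
Since also $Q_{\ell-1}=\bar a_{\ell-1}\bar\sigma_\ell-\bar b_{\ell-1}\bar\tau_\ell$, we obtain
$$Q_n=0,\qquad Q_{\ell-1}=Q_\ell+\bar\tau_\ell^2\bar b_{\ell-1},\qquad\bar b_\ell=(1+\bar\tau_\ell)^2\bar b_{\ell-1}+Q_\ell,\qquad Z'=\frac{Q_0-\gamma\bar b_0}{\bar a_0^2}.$$

We claim that all $\bar b_\ell$ are positive at $s_\pm$. For $s<0$ this follows from (6) by backward induction. For small $s>0$ they are close to $1$. Suppose that one of them vanishes for the first time at some $s\le s_+$. At that point $\bar\sigma_\ell\ge\bar b_n=1$, so (6) gives $\bar b_\ell>0$ for $\ell\ge1$. Also $Z'\le0$ gives $(\gamma+\bar\tau_0)\bar b_0\ge\bar a_0\bar\sigma_0>0$. This is a contradiction.

Hence, at $s_\pm$, the numbers $r_\ell^2=\bar b_\ell/\bar b_0$, $q_\ell^2=Q_\ell/\bar b_0$ and $u_\ell=\bar\tau_\ell r_{\ell-1}$ form a path. The right side of (5) vanishes for this path, so both $s_\pm$ and the path are optimal. Finally, $\bar\tau_1^2=u_1^2\le\gamma$. ∎

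### A.2 Estimates

**Lemma 7.**

*(a) $\Lambda_+\asymp L(1+t)$ and $\Lambda_-\asymp L/(1+t)$. Also $\Lambda_+\ge L$ and $\Lambda_-\le\min(L,1+\frac1{2\gamma})$.*

*(b) At $s_\pm$ we have $|\bar\tau_\ell|\le CL|\bar a_\ell|$ and $|\bar a_\ell|\ge c\min(1,t)/L^2$ for all $\ell$. At $s_+$ we also have $\bar\tau_0\le12/L$ and $s_+\le C/L^2$.*

*(c) For fixed $\gamma$ and depths $2\le L_0\le L$, we have $0\le\Lambda_-(L)-\Lambda_-(L_0)\le24/(\gamma^2L_0)$.*

*Proof. At $s_+$.* By (6), the positive ratios $h_\ell=\bar b_\ell/\bar a_\ell$ satisfy
$$h_\ell-h_{\ell-1}=\bar\sigma_\ell/(1+\bar\tau_\ell)\ge\bar\sigma_\ell/2 .$$
They increase, so $\bar\sigma_\ell\ge\bar\sigma_j\ge\bar\tau_jh_j$ for $\ell\le j$. Summing over $1\le\ell\le j$ gives $\bar\tau_j\le2/j$.

Take $j=\lfloor L/2\rfloor$. Since $\bar a_\ell$ increases with $\ell$, we get $\bar\tau_0\le2\bar\tau_j\le12/L$. Hence $\bar a_0\le12/L^2$, $\bar a_n\le e^{12}\bar a_0$ and $\Lambda_+\ge L+\gamma L^2/12$.

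The trial value $s=L^{-2}$ has $\bar\tau_0\le1/L$ and $\bar a_0\ge s/e$, so $\Lambda_+\le eL(1+t)$. The inequality $\bar a_0\ge\gamma/\Lambda_+$ at $s_+$ gives the remaining claim.

*At $s_-$.* In the rest of this proof write $a_\ell=|\bar a_\ell|$ and $\tau_\ell=|\bar\tau_\ell|$. The $a_\ell$ decrease with $\ell$, so $\tau_\ell\le La_\ell$ and $\Lambda_-\le L$.

If $a_n\le1/(4L^2)$, backward induction gives $a_\ell\le2a_n$ for all $\ell$. Since $\Lambda_->0$ forces $\tau_0>\gamma$, we then have $a_n\ge\gamma/(2L)$. In either case $a_n\ge\min(1,t)/(4L^2)$.

Every path has $r_\ell\ge1-\sum_{j\le\ell}|u_j|\ge1-\sqrt{\gamma\ell}$. Hence $\Lambda_-\ge\frac14\min(L,\frac1{4\gamma})$.

Next, $\tau_\ell^2-\tau_{\ell+1}^2\le2a_{\ell-1}\tau_\ell=2(a_{\ell-1}-a_\ell)$. Summing gives
$$a_{\ell-1}\ge\tau_\ell^2/2\qquad(1\le\ell\le n).\tag{7}$$
Thus $\Lambda_-=1+(\tau_1-\gamma)/a_0\le1+\frac1{2\gamma}$. This completes (a) and (b).

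*Part (c).* Truncating a path gives the lower bound. For the upper bound we may assume $L_0<L$. By (7), $1/\tau_\ell\ge1/\tau_{\ell-1}+1/3$, so $\tau_{L_0}\le3/L_0$. Also (7) and $a_0+\tau_1>\gamma$ give $a_0\ge\gamma^2/8$.

Take a minimizing path of depth $L_0$. Put $\tau'_\ell=\tau_\ell-\tau_{L_0}$ and $V_\ell=(\tau'_{\ell+1}r_\ell^2-q_\ell^2)/a_\ell$. Identity (4) with $\tau=-\tau'_\ell$ gives
$$r_\ell^2+V_\ell\ge\frac{1-\tau'_\ell}{1-\tau_\ell}\,V_{\ell-1}.$$
The fraction is at least one, so $(V_{\ell-1})_+\le r_\ell^2+(V_\ell)_+$. Since $V_{L_0-1}\le0$, we conclude that
$$\Lambda_-(L)-\tau_{L_0}/a_0=1+V_0\le\Lambda_-(L_0).\qquad∎$$

## B Integration by parts next to the spectrum

From now until the end of Appendix C.1, $\lambda_{\max}$ and $\lambda_{\min}$ refer to $S$, and $\delta\le c$. Let $0<\varepsilon\le1/2$. We use three random spectral parameters:
$$\text{(I)}\ \ z=(1+\varepsilon)\lambda_{\max},\qquad\text{(II)}\ \ z=(1-\varepsilon)\lambda_{\min},\qquad\text{(III)}\ \ z=\lambda_{\min}-\varepsilon\lambda_{\max}.$$
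The sign $\pm$ means $+$ in case (I) and $-$ otherwise. Put $R=(z-S)^{-1}$, so that $|R|=\pm R\succ0$. In all cases $\|RS\|\le1/\varepsilon$. In cases (I) and (III) we also have $\|R\|\|S\|=1/\varepsilon$.

Define $S_\ell=\sum_{j\ge\ell}B_j$ and
$$a_\ell=\tfrac1m\operatorname{tr}(B_\ell R),\qquad b_\ell=\tfrac1m\operatorname{tr}(B_\ell R^2),\qquad\tau_\ell=\sum_{j\ge\ell}a_j,\qquad\sigma_\ell=\sum_{j\ge\ell}b_j .$$
Since $SR=zR-I$,
$$\tau_0=za_0-\gamma,\qquad\sigma_0=zb_0-a_0.\tag{8}$$

**Lemma 8.** *Let $\eta=C_0/(m\varepsilon)$ for a sufficiently large absolute constant $C_0$, and let $1\le\ell\le n$.*

*(a) If $F$ is a product of at most three factors of the form $|a_j|$ or $1/|a_j|$, then*
$$\big|\mathbb E\big[F\,(a_\ell-(1+\tau_\ell)a_{\ell-1})\big]\big|\le\eta\,\mathbb E[F|a_{\ell-1}|].$$

*(b) Let $F=z^2/\sigma_0$ in case (I), or $F=1/\sigma_0$ in case (III). For a real constant $x$ put $\Delta=x-\tau_\ell$. Then*
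$$\mathbb E[F(\Delta b_\ell+\sigma_\ell a_\ell)]\le(1+x\pm\eta)\,\mathbb E[F(\Delta b_{\ell-1}+\sigma_\ell a_{\ell-1})]+(\eta|x|+2\eta^2)\,\mathbb E[Fb_{\ell-1}].$$

*Proof.* Write $W=W_\ell$, $P=W_{\ell-1}\cdots W_1$ and $B=B_{\ell-1}=P^\top P$. Then $S_\ell=P^\top W^\top MWP$ for a symmetric matrix $M$. Neither $M$ nor $S-S_\ell$ depends on $W$.

Let $D_p$ denote the derivative with respect to $W$ in the direction $WPR^pP^\top$. We have $D_pB_j=0$ for $j<\ell$, and
$$D_pB_j=BR^pB_j+B_jR^pB\quad(j\ge\ell),\qquad D_pS=BR^pS_\ell+S_\ell R^pB .$$

*Step 1: two identities.* We apply $\mathbb E\langle W,U\rangle=m^{-1}\mathbb E\operatorname{div}U$ to $U=G\,WPR^pP^\top$, where $G$ is one of the scalar multipliers used below.

This is legitimate. The fields are locally Lipschitz along almost every coordinate line. Since $S\succeq I$, we have $\|R\|\le1/\varepsilon$, $1/\sigma_0\le m\|z-S\|^2$ and $1/|a_j|\le m\|z-S\|/(B_j)_{11}$. Each $(B_j)_{11}$ is a product of independent $\chi_m^2/m$ variables, and so has negative moments of all orders below $m/2$. As $m\ge2/c$ is large, the fields and their derivatives are square integrable.

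Let $E$ run over the matrix units. We have $\partial_ES=P^\top(E^\top MW+W^\top ME)P$ and $\partial_ER=R(\partial_ES-\partial_Ez)R$. For symmetric $Y_1,Y_2$,
$$\sum_E\big\langle E,\,WPY_1(\partial_ES)Y_2P^\top\big\rangle=\operatorname{tr}(Y_1S_\ell)\operatorname{tr}(Y_2B)+\operatorname{tr}(BY_1S_\ell Y_2).$$
Differentiating the leading factor $W$ in $U$ contributes $mG\operatorname{tr}(BR^p)$. For $p=1,2$ we obtain
$$\mathbb E\big[G\,(a_\ell-(1+\tau_\ell)a_{\ell-1})\big]=m^{-2}\,\mathbb E[Ge_1+D_1G],\tag{9}$$
$$\mathbb E\big[G\,(b_\ell-(1+\tau_\ell)b_{\ell-1}-\sigma_\ell a_{\ell-1})\big]=m^{-2}\,\mathbb E[Ge_2+D_2G],\tag{10}$$
where
$$e_1=\operatorname{tr}(BRS_\ell R)-D_2z,\qquad e_2=2\operatorname{tr}(BR^2S_\ell R)-2D_3z .$$

*Step 2: derivatives of $z$.* Write $\widetilde X=|R|^{1/2}X|R|^{1/2}$ and $\widehat B=RBR$. Put
$$\beta_1=\operatorname{tr}\widetilde B=m|a_{\ell-1}|,\qquad\beta_2=\operatorname{tr}\widehat B=mb_{\ell-1}.$$
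Since $0\preceq S_\ell\preceq S$, we have $\|\widetilde S_\ell\|\le1/\varepsilon$. In cases (I) and (III) also $\|RS_j\|\le1/\varepsilon$ for all $j$.

The spectrum of $S$ is almost surely simple. An eigenvalue $\lambda$ with unit eigenvector $v$ satisfies
$$|D_p\lambda|=2|z-\lambda|\,|v^\top RBR^pS_\ell v|=2|z-\lambda|\,|v^\top\widetilde B|R|^{p-1}\widetilde S_\ell v| .$$
For $p\ge2$ we may also write $RBR^pS_\ell=\widehat BR^{p-2}(RS_\ell)$. The eigenvalue nearest to $z$ has $|z-\lambda|=1/\|R\|$. In case (III), moreover, $\varepsilon|z-\lambda_{\max}|\le2/\|R\|$. Therefore
$$\|R\|\,|D_1z|,\ \ |D_2z|,\ \ |e_1|\ \le\ C\beta_1/\varepsilon\qquad\text{in all cases},\tag{11}$$
$$\|R\|\,|D_2z|,\ \ |D_3z|,\ \ |e_2|\ \le\ C\beta_2/\varepsilon\qquad\text{in cases (I) and (III)}.\tag{12}$$

*Step 3: part (a).* We have
$$mD_1a_j=\operatorname{tr}(R\,D_1B_j)+\operatorname{tr}\big(B_jR(D_1S-D_1z)R\big).$$
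The first term is at most $2\beta_1\operatorname{tr}\widetilde B_j$ in absolute value, and $\|\widetilde{D_1S}\|\le2\beta_1/\varepsilon$. With (11), this gives $|D_1a_j|\le C\beta_1|a_j|/\varepsilon$. Hence $|D_1F|\le C\beta_1F/\varepsilon$, and (9) proves (a).

*Step 4: part (b).* For $j\in\{0,\ell\}$ we have $D_pS_j=D_pS$. Direct differentiation gives
$$\begin{aligned}
mD_1\sigma_j&=2\operatorname{tr}\big(\widehat B\,[S_\ell R+S_\ell RS_jR+S_jR^2S_\ell]\big)-2\operatorname{tr}(S_jR^3)\,D_1z,\\
mD_2\sigma_0&=2\operatorname{tr}\big(\widehat B\,[RS_\ell R+2RS_\ell SR^2]\big)-2\operatorname{tr}(SR^3)\,D_2z,\\
mD_2\tau_\ell&=2\operatorname{tr}\big(\widehat B\,[RS_\ell+RS_\ell RS_\ell]\big)-m\sigma_\ell\,D_2z .
\end{aligned}$$
We use (11), (12) and the inequalities
$$\|RS_\ell R\|\le\|SR^2\|\le m\sigma_0,\qquad|\operatorname{tr}(S_jR^3)|\le m\sigma_j\|R\|,\qquad\sigma_\ell\le\|R\|\,|\tau_\ell| .$$
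They yield
$$|D_1\sigma_j|\le C\Big(\frac{\beta_2}{m\varepsilon^2}+\frac{\beta_1\sigma_j}\varepsilon\Big),\qquad|D_2\sigma_0|\le\frac{C\beta_2\sigma_0}\varepsilon,\qquad|D_2\tau_\ell|\le\frac{C\beta_2}\varepsilon\Big(\frac1{m\varepsilon}+|\tau_\ell|\Big).$$
In case (I) we have $z\|R\|\ge1$, so also $|D_pz|\le C\beta_pz/\varepsilon$ for $p=1,2$.

Add (9) with $G=F\sigma_\ell$ to (10) with $G=F\Delta$. Put $T=\Delta b_{\ell-1}+\sigma_\ell a_{\ell-1}$. The main terms combine as
$$\Delta\big[(1+\tau_\ell)b_{\ell-1}+\sigma_\ell a_{\ell-1}\big]+\sigma_\ell(1+\tau_\ell)a_{\ell-1}=(1+x)T-\Delta^2b_{\ell-1}.$$
Since $\sigma_\ell\le\sigma_0$ and $|\tau_\ell|\le|x|+|\Delta|$, the sum of the right sides is at most
$$\eta\,\mathbb E\big[F\big((|\Delta|+|x|+\eta)b_{\ell-1}+\sigma_\ell|a_{\ell-1}|\big)\big].$$
To finish, use $\sigma_\ell|a_{\ell-1}|\le\pm T+|\Delta|b_{\ell-1}$ and $2\eta|\Delta|-\Delta^2\le\eta^2$. ∎

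## C Proofs

### C.1 Proof of Theorem 3

**Step 1: the spectrum reaches $\Lambda_\pm$.** Take $\varepsilon=\delta^{1/3}$ in case (I) or (II), so that $\eta L=C_0\delta^{2/3}\le1$. By Lemma 6, fix a deterministic path with value $\Lambda_\pm$ and $q_n=0$. Put
$$V_\ell=\frac{\tau_{\ell+1}r_\ell^2+q_\ell^2}{a_\ell},\qquad H_\ell=\frac{(1+\tau_\ell)a_{\ell-1}}{a_\ell}V_{\ell-1},$$
$$N_\ell=\frac{(u_\ell-\tau_\ell r_{\ell-1})^2}{|a_\ell|},\qquad J_\ell=\frac{|\tau_\ell|r_{\ell-1}^2+q_{\ell-1}^2}{|a_\ell|}.$$
Then $V_n=0$, and $1+V_0=z$ by (8). Identity (4), and Lemma 8(a) applied to each monomial of $V_{\ell-1}/a_\ell$, give respectively
$$H_\ell=V_\ell+r_\ell^2\pm N_\ell,\qquad|\mathbb EH_\ell-\mathbb EV_{\ell-1}|\le\eta\,\mathbb EJ_\ell.\tag{13}$$

In case (I) we have $J_\ell\le H_\ell$. Hence $\mathbb EV_{\ell-1}\ge(1-\eta)(\mathbb EV_\ell+r_\ell^2)$, and so $\mathbb Ez\ge(1-\eta)^n\Lambda_+$.

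In case (II) all $\tau_j$ with $j\le n$ are negative. For $j>\ell$, Lemma 8(a) at layer $j$ with $F=1/|a_\ell|$ gives
$$\mathbb E[a_j/a_\ell]\le(1+\eta)\,\mathbb E[a_{j-1}/a_\ell].$$
Thus $\mathbb E[\tau_\ell/a_\ell]\le eL$. Next, $q_{\ell-1}^2=q_\ell^2+u_\ell^2$, and since $|\tau_\ell|\le1/\varepsilon$,
$$\frac{q_\ell^2}{|a_\ell|}=\frac{\tau_\ell}{a_\ell}r_\ell^2-(V_\ell+r_\ell^2),\qquad\frac{u_\ell^2}{|a_\ell|}\le2N_\ell+\frac2\varepsilon\,\frac{\tau_\ell}{a_\ell}r_{\ell-1}^2 .$$
Insert these in (13). As $2\eta\le1$, the terms in $N_\ell$ can be dropped, leaving
$$\mathbb EV_{\ell-1}\le(1-\eta)(\mathbb EV_\ell+r_\ell^2)+\frac{3e\eta L}\varepsilon(r_{\ell-1}^2+r_\ell^2).$$
Iterating from $V_n=0$ gives $\mathbb Ez\le(1+6e\eta L/\varepsilon)\Lambda_-$. We have proved
$$\mathbb E\lambda_{\max}\ge(1-C\delta^{1/3})\Lambda_+,\qquad\mathbb E\lambda_{\min}\le(1+C\delta^{1/3})\Lambda_-.\tag{14}$$

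**Step 2: an inequality in the other direction.** Now take case (I) or (III), with $F$ as in Lemma 8(b) and
$$\xi=\delta^{1/4},\qquad d_*=\min(d,1/\delta),\qquad\varepsilon=\xi/\sqrt{d_*}.$$
Then $\eta L\le C\xi$. Since $\min(1,t)=\delta d_*$, also $(\eta L)^2\le C\xi^2\min(1,t)$. Let barred quantities be evaluated at $s_\pm$. Lemma 7(b) gives
$$\eta|\bar\tau_\ell|+2\eta^2\le C\xi\,|\bar a_\ell| .$$

Put $\rho_\ell=\mathbb E[Fb_\ell]\ge0$ and, for $0\le\ell\le n$,
$$X_\ell=\frac{\mathbb E\big[F\big((\bar\tau_{\ell+1}-\tau_{\ell+1})b_\ell+\sigma_{\ell+1}a_\ell\big)\big]}{|\bar a_\ell|}.$$
Then $X_n=0$ and
$$X_\ell\pm\rho_\ell=\frac{\mathbb E\big[F\big((\bar\tau_\ell-\tau_\ell)b_\ell+\sigma_\ell a_\ell\big)\big]}{|\bar a_\ell|}.$$
Apply Lemma 8(b) with $x=\bar\tau_\ell$, and divide by $|\bar a_\ell|=(1+\bar\tau_\ell)|\bar a_{\ell-1}|$. This gives
$$X_\ell\pm\rho_\ell\le\pi_\ell X_{\ell-1}+C\xi\rho_{\ell-1},\qquad\pi_\ell=1\pm\frac\eta{1+\bar\tau_\ell}.$$
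By Lemma 6, $1+\bar\tau_\ell\ge1-\sqrt{\gamma_0}$ for $\ell\ge1$. Hence $\pi_1\cdots\pi_\ell=1+O(\xi)$. Divide by this product and sum over $\ell$, so that the terms in $X$ telescope. Adding $\pm\rho_0$ and using (8), we get
$$(\pm1-C\xi)\,\mathbb E[F\sigma_0]\le X_0\pm\rho_0=\frac{\mathbb E\big[F(\bar\tau_0b_0+\gamma b_0-a_0^2)\big]}{|\bar a_0|}.\tag{15}$$

**Step 3: the largest eigenvalue.** In case (I), put $x_i=\lambda_i/(z-\lambda_i)>0$, where $\lambda_i$ are the eigenvalues of $S$. Then $\sum x_i^2\ge\varepsilon^{-2}$, and
$$mza_0=\sum(1+x_i),\qquad mz^2b_0=\sum(1+x_i)^2,\qquad mz\sigma_0=\sum x_i(1+x_i).$$
It follows, using Cauchy–Schwarz in the second line, that
$$\frac{z(\gamma b_0-a_0^2)}{\sigma_0}=\frac{d\sum x_i^2-(\sum x_i)^2}{m\sum x_i(1+x_i)}\le\gamma,$$
$$\frac{zb_0}{\sigma_0}=1+\frac{d+\sum x_i}{\sum x_i(1+x_i)}\le1+d\varepsilon^2+\sqrt d\,\varepsilon .$$
By Lemma 7(b), $\bar\tau_0/(\gamma+\bar\tau_0)\le\min(1,12/t)\le12d_*/d$. The right side of (15) is therefore at most $(1+C\xi)\Lambda_+\mathbb Ez$.

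Thus $\mathbb Ez^2\le(1+C\xi)\Lambda_+\mathbb Ez$, which implies $\mathbb E\lambda_{\max}^2\le\mathbb Ez^2\le(1+C\xi)^2\Lambda_+^2$. Together with (14),
$$\mathbb E(\lambda_{\max}-\Lambda_+)^2\le C\xi\Lambda_+^2 .$$
This proves the first claim.

**Step 4: the smallest eigenvalue when $t\le1+\delta^{-1/18}$.** In case (III), let $Y=\sigma_0/b_0$, a weighted mean of the eigenvalues. Dropping $-a_0^2$ in (15) gives
$$\mathbb E[\Lambda_-/Y]\le1+C\xi .$$
By (8) and Cauchy–Schwarz,
$$0\le Y-\lambda_{\min}\le Y-z=\frac{\operatorname{tr}|R|}{\operatorname{tr}R^2}\le\frac{\sqrt d}{\|R\|}=\sqrt d\,\varepsilon\lambda_{\max}\le\xi\sqrt{1+t}\,\lambda_{\max}.$$
Step 3 and Lemma 7(a) then give
$$\mathbb E(Y-\lambda_{\min})\le C\xi(1+t)^{5/2}\Lambda_-\le C\delta^{1/9}\Lambda_- .$$
Put $y=Y/\Lambda_-$. With (14), both $\mathbb Ey$ and $\mathbb E[1/y]$ are at most $1+C\delta^{1/9}$. Hence
$$(\mathbb E|y-1|)^2\le\mathbb Ey\cdot\mathbb E[y-2+1/y]\le C\delta^{1/9}.$$
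This proves the second claim in this range of $t$.

**Step 5: larger $t$.** Let $L_0=\lceil\delta^{-1/18}/\gamma\rceil$, so that $2\le L_0\le L$. Step 4 applies at depth $L_0$ to $S'=\sum_{\ell<L_0}B_\ell\preceq S$. By Lemma 7(a) and (c),
$$0\le\Lambda_-(L)-\Lambda_-(L_0)\le C\delta^{1/18}\Lambda_-(L).$$
Since $\lambda_{\min}(S)\ge\lambda_{\min}(S')$, it follows that $\mathbb E(\Lambda_--\lambda_{\min})_+\le C\delta^{1/18}\Lambda_-$. Finally,
$$|\lambda_{\min}-\Lambda_-|=(\lambda_{\min}-\Lambda_-)+2(\Lambda_--\lambda_{\min})_+,$$
and (14) completes the proof. ∎

### C.2 Proof of Theorem 2

We control the output side by a net argument, as in [3]. For a unit vector $v\in\mathbb R^k$, the sequence $v^\top A_{n-j}v$, $0\le j\le n$, is the martingale of partial products of independent $\chi^2_m/m$ variables. For $1\le p\le m/4$, Taylor expansion of $\log\Gamma$ gives
$$\log\mathbb E(\chi_m^2/m)^{\pm p}\le Cp^2/m .$$
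Let $h=\omega^{1/4}$. Doob's inequality for the powers $\pm p$, with $p$ a small multiple of $hm/L$, yields
$$\mathbb P\big(\max_\ell|v^\top A_\ell v-1|>h/2\big)\le2e^{-ch^2m/L}=2e^{-ck/\sqrt\omega}.$$
Take a union bound over a $1/4$-net of the sphere with at most $9^k$ points. For small $\omega$, this shows that $\max_\ell\|A_\ell-I\|\le h$ outside an event of probability at most $2e^{-c/\sqrt\omega}$.

When this bound holds, $\varkappa\le1+Ch$, so Lemma 1 gives the claim on $\mathcal B$. For $\Sigma=I$ we also have
$$(1-h)\,I\otimes\big(S-(1-\gamma)I\big)\preceq\gamma\widehat G\preceq(1+h)\,I\otimes\big(S-(1-\gamma)I\big).$$
By Theorem 3 and Markov's inequality, with probability at least $1-C\delta^{1/36}$ the extreme eigenvalues of $S$ are within relative error $\delta^{1/36}$ of $\Lambda_\pm$.

By Lemma 7(c) and the case $L=2$,
$$\Lambda_--1+\gamma\ge(1-\sqrt\gamma)^2+\gamma\ge1/2 .$$
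Hence $\Lambda_\pm/3\le\Lambda_\pm-1+\gamma\le\Lambda_\pm$, and the shift at most triples the relative errors. As $\delta\le\omega$, this proves (i). With Lemma 7(a), it also gives $K_L(\gamma)\asymp(1+t)^2$.

The matrix $\widehat G$ for general $\Sigma$ is obtained from the one for $\Sigma=I$ by congruence with $I\otimes\Sigma^{1/2}$. This multiplies $\kappa$ by at most $\kappa(\Sigma)$, which proves (ii). ∎

### C.3 Proof of Corollary 4

By Theorem 2, it suffices to find the asymptotics of $\Lambda_\pm$. Let $f_\pm(t,x)$ be the functions optimized in the definition of $\phi_\pm$. Directly from the definitions, $\phi_\pm(0+)=1$, and $\phi_+(t)/t\to c_*/2$ as $t\to\infty$. Also
$$f_-(t,x)=\frac{\sin^2x}{2x^2}\big(2x\cot x-t\cot^2x\big)\le\frac{\sin^2x}{2t},$$
with equality when $x\tan x=t$. Hence $t\phi_-(t)\to1/2$ as $t\to\infty$.

Put $s=\pm2x^2/L^2$. In the variables $\alpha=L^2\bar a_\ell$ and $y=L\bar\tau_\ell$, with time $v=(n-\ell)/L$, recursion (3) is a consistent one-step scheme for
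$$y'=\alpha,\qquad\alpha'=-\alpha y,\qquad y(0)=0,\quad\alpha(0)=\pm2x^2 .$$
The solutions are $y=2x\tanh(xv)$ and $y=-2x\tan(xv)$. As $L\to\infty$, the scheme converges on $0\le v\le1$, uniformly for $x$ in compact subsets of $(0,\infty)$ and $(0,\pi/2)$ respectively. We have
$$\frac{Z(s)}L=\frac{t+L\bar\tau_0}{L^2\bar a_0},\qquad f_\pm(t,x)=\frac{t+y(1)}{\alpha(1)} .$$

We claim that $\Lambda_+\sim L\phi_+(t)$, and that $\Lambda_-\sim L\phi_-(t)$ if $\gamma\to0$. Passing to subsequences, assume $t\to t_0\in[0,\infty]$.

* *Upper edge, $t_0>0$.* By Lemma 7(b), $L^2s_+$ stays in a compact subset of $(0,\infty)$. So do the minimizers of $f_+(t,\cdot)$. On such sets $Z/(Lf_+)\to1$ uniformly.
* *Lower edge, $0<t_0<\infty$.* The function $f_-(t_0,\cdot)$ tends to $-\infty$ at $0$ and to $0$ at $\pi/2$, and its maximum is positive. On a suitable compact interval, $Z/L$ therefore has an interior maximum whose value tends to $\phi_-(t_0)$. By the proof of Lemma 6, $Z=\Lambda_-$ at every admissible negative critical point.
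* *Lower edge, $t_0=\infty$ and $\gamma\to0$.* Lemma 7(a) gives $\limsup\gamma\Lambda_-\le1/2$. Monotonicity in depth and the previous case give $\liminf\gamma\Lambda_-\ge T\phi_-(T)$ for every $T$. Hence $\gamma\Lambda_-\to1/2$.
* *Both edges, $t_0=0$.* We have $\Lambda_-\le L\le\Lambda_+$. By (3), $\Lambda_+$ increases and $\Lambda_-$ decreases with $\gamma$. Compare with $\gamma=T/L$ and let $T\downarrow0$.

If $\gamma\to0$, then $\Lambda_\pm\to\infty$, so $K_L(\gamma)\sim\Lambda_+/\Lambda_-$. This gives the first two statements. If $\gamma$ is fixed, then $\Lambda_+\sim c_*\gamma L^2/2$, while $\Lambda_-$ increases to a finite limit by Lemma 7. This gives the third. ∎

### C.4 The constant in the earlier bound

We use the following known fact. For fixed $\ell$ and $\gamma$, the limiting spectral law of $B_\ell$ has $S$-transform $(1+\gamma w)^{-\ell}$ [19], and there are no outliers [11]. Its extreme eigenvalues thus converge to the endpoints of the support,
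$$e_\ell^+=\min_{w>0}g_\ell(w),\qquad e_\ell^-=\max_{-1/\gamma<w<-1}g_\ell(w),\qquad g_\ell(w)=(1+1/w)(1+\gamma w)^\ell .$$
Hence, as $m\to\infty$,
$$\mathcal B_{\rm ZSL}\to\frac{\gamma+\sum_{\ell=1}^ne_\ell^+}{\gamma+\sum_{\ell=1}^ne_\ell^-}.$$
Since $e_\ell^+\sim e\gamma\ell$, the numerator is asymptotic to $e\gamma L^2/2$. Since $e_\ell^-\le(1-\gamma)^\ell$, dominated convergence gives, as $\gamma\to0$,
$$\gamma\sum_{\ell\ge1}e_\ell^-\to\int_0^\infty\max_{w<-1}(1+1/w)e^{sw}\,ds=\int_0^\infty e^{-x}\Big(\frac1{1+x}-\frac1{(1+x)^3}\Big)dx=\frac g2 .$$
Here we substituted $s=x^2/(1+x)$, for which the maximizer is $w=-1-1/x$, and
$$g=\int_0^\infty\frac{e^{-x}}{1+x}\,dx=0.5963\ldots$$
Therefore $\mathcal B_{\rm ZSL}/t^2\to e/g=4.558\ldots$. ∎

### C.5 Proof of Proposition 5

Let $j=\nu-1$ and $\varrho=1-j/m$. For $M\succeq0$, let $\operatorname{av}(M)$ be the mean of its eigenvalues after the $j$ largest are removed.

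Let $M$ be a fixed $m\times m$ matrix of this kind, and let the columns of $U$ be its top $j$ eigenvectors. Let $W$ be $m\times m'$, with $m'>j$ and independent $N(0,1/m)$ entries. Compress $W^\top MW$ to $\ker(U^\top W)$. This subspace has codimension $j$ and is independent of $(I-UU^\top)W$. Ky Fan's minimum principle gives
$$\mathbb E\operatorname{av}(W^\top MW)\le\varrho\operatorname{av}(M).$$
Also $\operatorname{av}(I+M)=1+\operatorname{av}(M)$. Apply both facts from the inside out to
$$\sum_{\ell=0}^n\varrho^{-\ell}B_\ell=I+\varrho^{-1}W_1^\top\big(I+\varrho^{-1}W_2^\top(\cdots)W_2\big)W_1 .$$
We get $\mathbb E\lambda_{\min}(\sum_\ell\varrho^{-\ell}B_\ell)\le L$. The same argument applies to $\sum_\ell\varrho^{-(n-\ell)}A_\ell$.

With probability at least $1-2p$, both smallest eigenvalues are at most $L/p$. Let $v$ and $u$ be corresponding unit eigenvectors. Testing $\gamma\widehat G\preceq\sum_\ell A_\ell\otimes B_\ell$ on $u\otimes v$ gives
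$$\lambda_{\min}(\gamma\widehat G)\le\varrho^nL^2/p^2 .$$

On the other hand, $\lambda_{\max}(\gamma\widehat G)\ge(B_n)_{11}$ and $\mathbb E[1/(B_n)_{11}]=(1-2/m)^{-n}$. So $\lambda_{\max}(\gamma\widehat G)\ge p(1-2/m)^n$ with probability at least $1-p$. The claim follows from $(m-2)/(m-j)\ge e^{(j-2)/m}$. ∎
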